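\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\probm}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\locterm}{\ell_{\mathit{out}}}
\newcommand{\maxpre}{\textup{max-pre}}
\newcommand{\minpre}{\textup{min-pre}}

\begin{document}

\title{A Short Soundness Proof for Generalized Lexicographic Ranking
Supermartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Generalized lexicographic ranking supermartingales (GLexRSMs), due to
Chatterjee, Goharshady, Novotn\'y, Z\'arev\'ucky and \v{Z}ikeli\'c, certify
almost-sure (a.s.) termination while allowing some components to be negative.
Their original soundness proof localizes a hypothetical set of non-terminating
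runs and analyzes a stopped process. A later proof reduces the claim to the
non-negative case, which was established by the same method. We give a direct
proof. Each component yields a product of ratios whose expectation is at most
one, and on every non-terminating run one of these products tends to infinity.
Fatou's lemma concludes the argument. The proof covers the original theorem in
full, for arbitrary filtrations and with no added integrability assumption. It
also gives the soundness of GLexRSM maps for probabilistic programs under all
measurable schedulers, with no reduction to deterministic ones.
\end{abstract}

\section{Introduction}\label{sec:intro}

A probabilistic program (PP) is an imperative program that can branch at random
and sample the values of its variables. It terminates \emph{almost surely
(a.s.)} if its non-terminating runs have probability zero, however
nondeterminism is resolved. A standard certificate of this property is a
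\emph{ranking supermartingale (RSM)}~\cite{CS13,FH15}, a quantity that is
bounded from below and drops by at least one in expectation with each step
before termination.

For programs with nested loops it is convenient to use vectors. In a
\emph{lexicographic RSM (LexRSM)}~\cite{ACN18}, each step has a \emph{level}
$j$. Component $j$ drops in expectation, the components to its left do not grow
in expectation, and those to its right may grow arbitrarily. All components of
a LexRSM are non-negative. The work~\cite{CGNZZ21} introduced \emph{generalized
LexRSMs (GLexRSMs)}, in which only the components up to the current level have
to be non-negative, subject to a further condition called \emph{expected
leftward non-negativity}. Its main theorem states that a stopping time which
admits a GLexRSM is a.s.\ finite.

The reason to expect such a theorem is simple. On a non-terminating run, let
$j$ be the least level that occurs infinitely often. After the last step of
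level below $j$, component $j$ stays non-negative, never grows in expectation,
and drops in expectation infinitely often. The difficulty is that this last
step is not a stopping time, and that before it the component can be reset to
values of infinite expectation. The proofs in~\cite{ACN18,CGNZZ21} deal with
this by guessing a starting time and a bound on the component at that time, and
by stopping the process when the guess turns out to be wrong.

\smallskip\noindent{\em Contribution: A Direct Soundness Proof.}
We show that neither guessing nor stopping is needed
(Theorem~\ref{thm:main}). Replace component $j$ by zero whenever the level is
below $j$, and add one plus the number of earlier steps of level $j$. View the
result as the price of an asset. A gambler starts with one unit, keeps all her
wealth in the asset while the level is at least $j$, and holds cash otherwise.
Her expected wealth never exceeds one. But if $j$ is the least level occurring
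infinitely often, then she eventually holds the asset forever, and its price
tends to infinity. By Fatou's lemma, this has probability zero.

\smallskip\noindent{\em Contribution: The Proof Rule for Programs.}
The same argument proves that GLexRSM \emph{maps} are sound for a.s.\
termination of PPs under all measurable schedulers
(Theorem~\ref{thm:maps}). It applies to randomizing schedulers as they stand,
so the derandomization carried out in~\cite{CGNZZ21} can be omitted. Both
theorems are due to~\cite{CGNZZ21}, and our contribution is their proof. We do
not revisit the synthesis algorithms of that paper.

\smallskip\noindent{\em Related work.}
The closest work is that of Takisaka, Zhang, Wang and
Liu~\cite[Theorem~4.4]{TZWL24}, who already simplified the original proof. They
turn a GLexRSM into a LexRSM by overwriting offending values with a constant,
and then invoke the soundness of LexRSMs~\cite[Theorem~3.3]{ACN18}. Our
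replacement of a component by zero is a form of their idea. The saving lies in
what follows it, where one product replaces the theorem of~\cite{ACN18} and its
proof.

Our Lemma~\ref{lem:product} is a process version of the soundness of
\emph{generalised Streett supermartingales}, due to Kura and
Unno~\cite[Section~3]{KU26}. They work with non-negative functions on Markov
chains. They characterize an expected number of visits as a least fixed point,
bound it by Park induction, and pass from recurrence at every initial state to
the Streett condition. Takisaka, Qing and Zhang~\cite{TQZ26} observe that
lexicographic certificates can be analyzed one component at a time as Streett
certificates, which is also how we proceed. Streett supermartingales originate
in~\cite{AGR24}, where soundness comes from the Robbins--Siegmund
theorem~\cite{RS71}. That theorem, which rests on martingale convergence, also
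implies Lemma~\ref{lem:product} when all the conditional expectations involved
are finite. We use none of these results.

The probabilistic devices that we use are classical. Showing that an event is
null by a betting strategy that becomes infinitely rich on it goes back to
Ville~\cite{Ville39}. Multiplying the ratios of a positive supermartingale over
selected time intervals is familiar from the proof of Dubins' upcrossing
inequality~\cite[Chapter~II]{Neveu75}. Compensating a drift by a counter is the
usual way to prove Foster's criterion~\cite{Foster53}. We are not aware of an
earlier soundness proof for lexicographic certificates that uses such a
product.

\smallskip\noindent{\em Paper organization.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:glexrsm} contains
the entire proof of the main theorem. Sections~\ref{sec:prog-prelim}
and~\ref{sec:maps} treat programs. Numbered references to~\cite{CGNZZ21} follow
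its arXiv version of August 2021.

\section{Mathematical Preliminaries}\label{sec:prelim}

We work in a probability space $(\Omega,\F,\probm)$ with a filtration
$(\F_t)_{t=0}^\infty$. A process is \emph{adapted} if its value at time $t$ is
$\F_t$-measurable. We write $\ind(A)$ for the indicator of $A$ and $\X[j]$ for
the $j$-th component of a vector $\X$. Relations involving conditional
expectations are understood a.s.

Let $\G\subseteq\F$ be a sigma-algebra. Every random variable $X\geq0$,
integrable or not, has a conditional expectation $\E[X\mid\G]$ with values in
$[0,\infty]$. This operation is additive and preserves expectations, and
non-negative $\G$-measurable factors can be taken out of it, with
$0\cdot\infty=0$~\cite[Chapter~I]{Neveu75}. For a real-valued $X$ we put
$\E[X\mid\G]=\E[X^+\mid\G]-\E[X^-\mid\G]$ wherever one of the two terms is
finite. Additivity, applied to $X^+$ and $X^-$, gives for each event $A$
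\begin{equation}\label{eq:split}
\E[X\mid\G]=\E[X\cdot\ind(A)\mid\G]+\E[X\cdot\ind(\Omega\setminus A)\mid\G]
\end{equation}
wherever the left-hand side is defined. In~\cite{CGNZZ21}, a conditional
expectation is a real-valued $\G$-measurable $Y$ that has the same integral as
$X$ over each set in $\G$. Such a $Y$ agrees with ours, since $X$ is then
integrable on each of the sets $\{|Y|\leq m\}$.

The only other fact that we need is \emph{Fatou's lemma}~\cite{Williams91}:
non-negative random variables $W_t$ satisfy
$\E[\liminf_t W_t]\leq\liminf_t\E[W_t]$.

\section{Generalized Lexicographic Ranking Supermartingales}\label{sec:glexrsm}

We first recall the abstract certificate, which makes no reference to programs.

\begin{definition}[GLexRSM]\label{def:glexrsm}
Let $T$ be a stopping time. An adapted $\mathbb{R}^n$-valued process
$(\X_t)_{t=0}^\infty$ is a \emph{GLexRSM for $T$} if there is an adapted
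process $(\lambda_t)_{t=0}^\infty$ of \emph{levels} in $\{0,\dots,n\}$, with
$\lambda_t=0$ exactly when $T\leq t$, such that for all $t\geq0$ and
$1\leq j\leq n$ the following hold on the event $\{\lambda_t\geq j\}$:
\begin{enumerate}
\item[(a)] $\E[\X_{t+1}[j]\mid\F_t]\leq\X_t[j]-\ind(\lambda_t=j)$;
\item[(b)] $\X_t[j]\geq0$;
\item[(c)] $\E[\X_{t+1}[j]\cdot\ind(\lambda_{t+1}<j)\mid\F_t]\geq0$.
\end{enumerate}
\end{definition}

These are the conditions of ranking, partial non-negativity and expected
leftward non-negativity from~\cite[Definition~1]{CGNZZ21}, whose sets $L^t_j$
are our events $\{\lambda_t=j\}$. That definition also asks that
$\E[\X_{t+1}[j]\cdot\ind(A)\mid\F_t]$ exist for all $A\in\F_{t+1}$. We only
need the expressions in (a) and (c) to be defined where they are used. Thus the
next statement contains~\cite[Theorem~1]{CGNZZ21}.

\begin{theorem}\label{thm:main}
If a stopping time $T$ admits a GLexRSM, then $\probm[T<\infty]=1$.
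\end{theorem}

The proof in~\cite{CGNZZ21} argues by contradiction. It selects a component, a
starting time and an initial bound by three union bounds, and builds a stopped
process from them. It then proves a drift inequality for this process, shows by
a decomposition over exit times that its expectation is non-negative, and
applies the Borel--Cantelli lemma. We use the following lemma instead. Note
that $\liminf_t\lambda_t$ is the least level that occurs infinitely often.

\begin{lemma}\label{lem:product}
Let $1\leq j\leq n$, and let $(\lambda_t)_{t=0}^\infty$ and
$(Z_t)_{t=0}^\infty$ be adapted processes with values in $\{0,\dots,n\}$ and
$[0,\infty)$, respectively. Suppose that for each $t$
\begin{equation}\label{eq:drift}
\E[Z_{t+1}\mid\F_t]\leq Z_t-\ind(\lambda_t=j)
\qquad\text{on }\{\lambda_t\geq j\}.
\end{equation}
Then $\probm[\liminf_t\lambda_t=j]=0$.
\end{lemma}

\begin{proof}
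Define two adapted processes with values in $(0,\infty)$, the price and the
wealth, by
\[
U_t=1+Z_t+\sum_{r<t}\ind(\lambda_r=j),
\qquad
W_t=\prod_{r<t,\ \lambda_r\geq j}\frac{U_{r+1}}{U_r}.
\]
On $\{\lambda_t\geq j\}$, inequality~\eqref{eq:drift} says that
$\E[U_{t+1}\mid\F_t]\leq U_t$, and so
\[
\E[W_{t+1}\mid\F_t]=\frac{W_t}{U_t}\cdot\E[U_{t+1}\mid\F_t]\leq W_t.
\]
On $\{\lambda_t<j\}$ we have $W_{t+1}=W_t$. Hence $\E[W_t]\leq W_0=1$ for all
$t$, and Fatou's lemma gives $\probm[W_t\to\infty]=0$.

Now take any $\omega\in\Omega$ at which $\liminf_t\lambda_t=j$. Level $j$
occurs infinitely often, so $U_t\to\infty$. Moreover, $\lambda_r\geq j$ for all
$r$ from some $m$ on, so the product telescopes: $W_t=(W_m/U_m)\cdot U_t$ for
$t\geq m$. Thus $W_t\to\infty$ at $\omega$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Fix $1\leq j\leq n$ and put $Z_t=\X_t[j]\cdot\ind(\lambda_t\geq j)$, which is
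non-negative by~(b). On $\{\lambda_t\geq j\}$ we have
\[
\E[Z_{t+1}\mid\F_t]\;\leq\;\E[\X_{t+1}[j]\mid\F_t]\;\leq\;
Z_t-\ind(\lambda_t=j),
\]
first by~\eqref{eq:split} and~(c), then by~(a). By Lemma~\ref{lem:product}, the
event $\{\liminf_t\lambda_t=j\}$ is null. These $n$ events cover
$\{T=\infty\}$, on which the level is never $0$.\qed
\end{proof}

The time $m$ in the proof of the lemma depends on the whole trajectory. This is
harmless, because $m$ appears only after all expectations have been taken.
Products make this possible: whatever happened before time $m$, the wealth
$W_m$ is positive. The sum of the increments $U_{r+1}-U_r$ over the same steps
need not be bounded from below, so Fatou's lemma would not apply to it.

Condition (c) is used once, to ensure that passing from $\X_{t+1}[j]$ to
$Z_{t+1}$ does not raise the conditional expectation. The following known
counterexample (cf.~\cite[Example~1]{CGNZZ21} and~\cite[Fig.~1]{TQZ26}) shows
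how this step fails without it.

\begin{example}
Let $T\geq1$ satisfy $\probm[T=t+1\mid T>t]=2^{-t-2}$ for $t\geq0$, and let
$\F_t$ be generated by the events $\{T=r\}$ with $r\leq t$. Take $n=1$, with
$X_t=0$ for $t<T$ and $X_t=-2^{T+1}$ for $t\geq T$. On $\{T>t\}$ we have
$\E[X_{t+1}\mid\F_t]=-1$, so (a) and (b) hold while (c) fails. Here $Z_t$ is
identically zero and violates~\eqref{eq:drift}. Indeed,
$\probm[T<\infty]\leq\sum_{t\geq0}2^{-t-2}=\frac12$.
\end{example}

\section{Program-Specific Preliminaries}\label{sec:prog-prelim}

As in~\cite{CGNZZ21}, a program is given by a \emph{probabilistic control flow
graph (pCFG)} with finitely many locations, finitely many real variables, and a
finite set $\Delta$ of transitions. A \emph{state} consists of a location and a
valuation of the variables. Each transition has a source location and a Borel
guard, which determine the states where it is \emph{enabled}. Every state
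enables some transition, and all transitions from the terminal location
$\locterm$ are self-loops.

We only need to distinguish two kinds of transitions $\tau$. A
\emph{stochastic} transition draws the successor of a state $s$ from a
distribution $\mu_{s,\tau}$ that depends measurably on $s$. This covers
probabilistic branching, moves without an update, and assignments with or
without sampling. A \emph{nondeterministic assignment} sets a variable to any
value in a given bounded interval, and $\Succ(s,\tau)$ denotes the resulting
set of successors.

A \emph{scheduler} chooses an enabled transition and, for a nondeterministic
assignment, a successor. Both choices may be randomized and may depend
measurably on the history. A scheduler and an initial state determine, by the
usual cylinder construction, a probability measure on \emph{runs}
$s_0\tau_0s_1\tau_1\ldots$\,. We record the transitions in a run, which does
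not affect the distribution of its sequence of states, and we let
\[
\F_t=\sigma(s_0,\tau_0,\dots,s_t,\tau_t).
\]
Thus $\F_t$ reveals the transition about to be taken, but not its outcome. If
$\tau_t$ is stochastic, then the conditional distribution of $s_{t+1}$ given
$\F_t$ is $\mu_{s_t,\tau_t}$. Otherwise $s_{t+1}\in\Succ(s_t,\tau_t)$.

The pCFG \emph{terminates a.s.} if $\locterm$ is reached with probability one
for each scheduler and each initial valuation. An \emph{invariant} is a Borel
set of states that contains all reachable states, and hence all states of all
runs.

\section{GLexRSMs for Probabilistic Programs}\label{sec:maps}

Let $\eta$ be a real-valued Borel function on states and $S$ a Borel set of
states. The maximal pre-expectation of $\eta$, and its minimal pre-expectation
over $S$, are given for a stochastic transition $\tau$
by\footnote{This is the meaning described in~\cite[Section~5]{CGNZZ21} and used
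in Appendices~E and~G there. For sampling instructions, the formula in
Appendix~C there moves the expectation inside $\eta$, which in general gives a
different quantity. We follow the main text.}
\[
\maxpre^\tau_\eta(s)=\int\eta\,d\mu_{s,\tau},
\qquad
\minpre^\tau_{\eta,S}(s)=\int_S\eta\,d\mu_{s,\tau}.
\]
For a nondeterministic assignment they are the supremum of $\eta$ over
$\Succ(s,\tau)$ and its infimum over $\Succ(s,\tau)\cap S$, respectively, with
$\inf\emptyset=\infty$. A condition on an integral includes the requirement
that the integral be defined.

A \emph{level map} is a function $\lev\colon\Delta\to\{0,\dots,n\}$ that
vanishes exactly on the self-loops at $\locterm$. We write $S_{<j}$ for the
Borel set of states at which all enabled transitions have level below $j$.

\begin{definition}[GLexRSM Map]\label{def:map}
A tuple $(\eta_1,\dots,\eta_n)$ of real-valued Borel functions on states is a
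\emph{GLexRSM map} supported by an invariant $I$ if, for some level map, the
following hold whenever $\tau$ is enabled at $s\in I$ and
$1\leq j\leq\lev(\tau)$:
\begin{enumerate}
\item \textit{P-RANK:}\quad
$\maxpre^\tau_{\eta_j}(s)\leq\eta_j(s)-\ind(\lev(\tau)=j)$;
\item \textit{P-NNEG:}\quad $\eta_j(s)\geq0$;
\item \textit{EXP-NNEG:}\quad $\minpre^\tau_{\eta_j,S_{<j}}(s)\geq0$.
\end{enumerate}
\end{definition}

This is~\cite[Definition~3]{CGNZZ21}, and the next statement
is~\cite[Theorem~2]{CGNZZ21}.

\begin{theorem}[Soundness of GLexRSM maps]\label{thm:maps}
A pCFG that admits a GLexRSM map supported by an invariant terminates a.s.
\end{theorem}

\begin{proof}
Fix a scheduler, an initial state and $1\leq j\leq n$, and put
\[
\lambda_t=\lev(\tau_t),
\qquad
Z_t=\eta_j(s_t)\cdot\ind(s_t\notin S_{<j}).
\]
Both processes are adapted. A state outside $S_{<j}$ enables a transition of
level at least $j$, so $Z_t\geq0$ by \textit{P-NNEG}.

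We check~\eqref{eq:drift}. On $\{\lambda_t\geq j\}$ we have $s_t\notin S_{<j}$,
and so $Z_t=\eta_j(s_t)$. If $\tau_t$ is stochastic, then \textit{EXP-NNEG} and
\textit{P-RANK} give, in this order,
\[
\E[Z_{t+1}\mid\F_t]
=\int_{s\notin S_{<j}}\eta_j\,d\mu_{s_t,\tau_t}
\leq\int\eta_j\,d\mu_{s_t,\tau_t}
\leq Z_t-\ind(\lambda_t=j).
\]
If $\tau_t$ is a nondeterministic assignment, then the same two conditions give
the pointwise bounds
$Z_{t+1}\leq\eta_j(s_{t+1})\leq Z_t-\ind(\lambda_t=j)$. The kind of $\tau_t$ is
$\F_t$-measurable, so~\eqref{eq:drift} follows.

By Lemma~\ref{lem:product}, applied for each $j$, we have
$\liminf_t\lambda_t=0$ a.s. Hence almost every run takes a transition of level
$0$, and therefore visits $\locterm$.\qed
\end{proof}

\begin{remark}[Comparison to the original proof]
The proof in~\cite[Appendix~D]{CGNZZ21} uses the filtration generated by the
states alone. It therefore replaces the scheduler by one that chooses
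transitions deterministically, which takes a limiting construction and a
measurability argument. Including $\tau_t$ in $\F_t$ removes this step. Our
proof also keeps apart two notions of level: $\lambda_t$ refers to the
transition that is taken, while $Z_t$ is cut off according to the transitions
that are enabled. States that enable transitions of several levels thus need no
special treatment.
\end{remark}

\section{Conclusion}

We proved the soundness of GLexRSMs, both for stochastic processes and for
programs, from one product per component and Fatou's lemma. The argument asks
of a component only that it yield a non-negative process
satisfying~\eqref{eq:drift}. It would be interesting to know whether it can
also shorten the soundness proofs for the lazy certificates
of~\cite{TZWL24,TQZ26}, which drop expected leftward non-negativity at the
price of restrictions on programs and templates.

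\end{document}
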